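# Finite Distance Dependence Does Not Make Maximum Likelihood Consistent on One Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the limits of the non-asymptotic theory of relational learning with one network. He and Zhang (2014) state a PAC bound for maximum likelihood estimation (MLE) under three conditions: bounded features and degrees, zero correlation of each feature coordinate between distant cliques, and curvature at least $C_{min}$ at the true parameter. We show that these conditions imply no sample complexity bound for MLE. We construct arbitrarily large networks, with binary labels, real attributes and three parameters, that satisfy the conditions with fixed constants and on which MLE is inconsistent. The same method shows that the polynomial tail bound for the gradient is optimal.

Learning becomes possible when distant groups of cliques are independent. For finite label sets and bounded degree, dimension and parameter norm, the worst-case sample complexity at error $\varepsilon\le1$ is then $C_{min}^{-1}\min\{D/\varepsilon^2,\ D^2+1/\varepsilon^2\}\log(1/\delta)$, up to logarithmic factors in $D$ and $1/C_{min}$. Here $D$ bounds the number of cliques near a given clique. The lower bound applies to every estimator when $C_{min}$ and $\delta$ are below an absolute constant.

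## 1 Introduction

Statistical relational learning often has to work with a single network, such as one citation graph or one social graph. A standard model is a Markov network whose cliques share a parameter vector (Taskar et al., 2002). More data then means a larger graph, and the basic question is how many cliques are needed to recover the parameter.

Xiang and Neville (2011) studied this question asymptotically under a weak dependence condition. He and Zhang (2014), henceforth HZ, proposed the simpler condition of *finite distance dependence*: each feature coordinate is uncorrelated between cliques more than $\lambda^*$ apart. They also assume bounded features, degree at most $d$, and curvature $C_{min}$ at the true parameter. They state that $O(d^{\lambda^*}/(C_{min}^2\varepsilon^2\delta))$ cliques suffice for MLE to have error $\varepsilon$ with probability $1-\delta$, and they deduce consistency. They regard the factor $1/\delta$ as intrinsic to dependent data, since independent samples need only $\log(1/\delta)$ (Bradley and Guestrin, 2012). They give no lower bound.

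Other one-sample guarantees rest on different hypotheses. Comets (1992) treats translation-invariant lattice fields. Chatterjee (2007) and Dagan et al. (2021) analyze pseudolikelihood for Ising models, and the latter measure the error in the Frobenius norm of the interaction matrix. Stewart (2024) proves upper and minimax lower bounds for random graph models made of independent blocks. Those upper bounds restrict the block size and assume curvature throughout a ball of fixed radius. These results leave open what follows from finite distance dependence and curvature at the true parameter alone.

In this paper, we show that consistency does not follow (Theorem 4.2). In our example each feature coordinate is uncorrelated between *any* two distinct cliques, and the Fisher information grows linearly in every direction. Nevertheless, the error of MLE exceeds one with probability bounded away from zero. This refutes both Theorems 4.1 and 4.2 of HZ, and no change of constants can repair them. We also show that their gradient bound has the optimal order (Theorem 4.1). We then replace zero correlation by independence and determine the sample complexity up to logarithmic factors (Theorems 4.3 and 4.4).

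The main tool is an exact simulation lemma for circuits with constant gate noise. It builds on the redundant circuits of von Neumann (1956) and Pippenger (1985) and on the random thresholds of Rabin (1983). Moitra et al. (2021) simulate circuits approximately inside Markov random fields. We need correlations that vanish exactly, and we obtain them by a fixed point argument. Our examples are also related to broadcasting on trees (Evans et al., 2000) and to pairwise independent sequences that violate the central limit theorem (Janson, 1988).

## 2 Problem Formulation

### 2.1 Basic Setup

Let $G$ be a graph and $C_G$ a set of $n$ cliques with $m$ nodes each. Every node has an observed attribute $x_v$ and a label $y_v$ from a set of size $q$. The attributes are fixed, so we write $\phi_c(y_c)=\phi(x_c,y_c)\in\mathbb R^r$. The model and the normalized log-likelihood are

$$p_\theta(y)=\frac{\exp\langle\theta,S(y)\rangle}{Z(\theta)},\qquad S=\sum_{c\in C_G}\phi_c,\qquad \ell^{(n)}(\theta)=\frac1n\log p_\theta(y).$$

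Thus $\nabla\ell^{(n)}(\theta)=(S-\mathbb E_\theta S)/n$ and $\nabla^2\ell^{(n)}(\theta)=-\mathrm{var}_\theta(S)/n$. Probabilities without a subscript refer to the true parameter $\theta^*$.

In our examples the labels are signs. We specify functions $\phi_c$ of boundedly many labels, with each label used boundedly often. We turn their supports into cliques of a common size $m$ by adding nodes on which no feature depends. One fixed template $\phi$ produces all such functions: let the real attribute vector $x_v$ list the name of $v$ and the tables of the cliques containing it. An *isolated clique* is a component consisting of one clique whose feature depends on a single label $y$.

### 2.2 Definitions and Assumptions

As in HZ, the distance between two cliques is the largest graph distance between a node of one and a node of the other. The first three assumptions are theirs, with $\phi_{max}$ normalized to one. Their Eq. (2) identifies the matrix in the third with the negative Hessian.

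**Assumption 2.1** (Bounded Features). *$\|\phi_c\|_\infty\le1$ for all $c$, and all degrees are at most $d$.*

**Assumption 2.2** (Finite Distance Dependence). *$\mathrm{cov}(\phi_{c,j},\phi_{c',j})=0$ for every coordinate $j$ and all cliques $c,c'$ at distance more than $\lambda^*$.*

**Assumption 2.3** (Minimal Curvature). *The least eigenvalue of $-\nabla^2\ell^{(n)}(\theta^*)$ is at least $C_{min}>0$.*

We also consider two stronger forms of Assumption 2.2.

**Assumption 2.4** (Pairwise Independence). *$y_c$ and $y_{c'}$ are independent whenever $c,c'$ are at distance more than $\lambda^*$.*

**Assumption 2.5** (Joint Independence). *The labels of two families of cliques are independent whenever every clique of one is at distance more than $\lambda^*$ from every clique of the other.*

**Definition 2.1** (Dependency Size). *Write $c\sim c'$ if $c=c'$ or their distance is at most $\lambda^*$. The network has dependency size at most $D$ if $|\{c':c'\sim c\}|\le D$ for all $c$.*

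For fixed $m$ and $d$ one may take $D=O(d^{\lambda^*})$. The letter $C$ and the symbols $\lesssim,\gtrsim$ stand for or hide absolute constants, unless stated otherwise.

### 2.3 The Road Map

Suppose that one random sign is copied reliably to $N$ labels $\sigma_v$, and let $a$ be of order $N^{-1/2}$. The statistic $a\sum_v\sigma_v$ has variance of order $N$, so it supplies constant curvature. Almost all of this variance comes from one sign, however, and the statistic carries only a bounded amount of information about its parameter.

Its terms have covariances of order $1/N$, which Assumption 2.2 forbids. We therefore build an independent field $\zeta$ with exactly the opposite covariances and use the two features $\zeta_v\pm a\sigma_v$. Section 3 realizes both fields with bounded degree, bounded potentials and $O(N)$ cliques. The features that create the interactions must also be uncorrelated, and noisy circuits provide this. Section 4 draws the statistical conclusions.

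## 3 Construction of Uncorrelated Cliques

A *$(p,\Delta)$-circuit* is a directed acyclic graph with in-degrees and out-degrees at most $\Delta$, whose vertices carry signs. Some sources are inputs. Every other vertex $g$ is a gate with value $y_g=f_gE_g$. Here $f_g$ is a sign-valued function of its parents, and the $E_g$ are independent signs with $\mathbb P(E_g=-1)\in[p,1-p]$. A gate without parents is a *coin*. Some gates without children are designated as outputs.

Put $\beta=\frac12\log\frac{1-p}{p}$, $\beta_g=\frac12\log\frac{\mathbb P(E_g=1)}{\mathbb P(E_g=-1)}$ and

$$\chi_g=(\beta_g/\beta)\,y_gf_g\in[-1,1].$$

A circuit without inputs has law proportional to $\exp(\beta\sum_g\chi_g)$, so it is a Markov network of bounded degree. Under this law the features $\chi_g=(\beta_g/\beta)E_g$ are independent.

Let $T_\alpha$ be the $2\times2$ stochastic matrix that flips a sign with probability $\alpha$.

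**Lemma 3.1** (Exact Simulation). *There is an absolute constant $\Delta$ such that, for each $\alpha\in(0,1/100]$, there are $p>0$ and $C_\alpha$ with the following property. For all $w,w'\ge1$ and every stochastic matrix $Q$ from $\{\pm1\}^w$ to $\{\pm1\}^{w'}$, some $(p,\Delta)$-circuit with at most $C_\alpha30^{w+w'}$ gates has transition matrix exactly $T_\alpha^{\otimes w}QT_\alpha^{\otimes w'}$.*

**Proof**

Put $M=w+w'$, $\tau=\alpha/20$ and $p=(\tau/2)^{20}$. Let $W\ge2$ be a power of two, chosen in Step 4. We set $\mathrm{sgn}\,0=1$.

*Step 1: bundles.* A bundle is a list of signs. It *encodes* $t$ if at most a tenth of its entries differ from $t$.

For every $\Delta_0\ge3$ and every $l$, there is a $\Delta_0$-regular bipartite multigraph on $l+l$ vertices whose nontrivial singular values are at most $2\sqrt{\Delta_0-1}$ (Marcus et al., 2018). Fix $\Delta_0$ so that this bound is at most $\Delta_0/100$. Place a bundle on one side, and let each vertex of the other side average its neighbors. By Chebyshev's inequality, all but $l/100$ of these *local averages* are within $1/10$ of the mean of the bundle.

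A *stage* takes one or two bundles of width $l$ and produces one or two bundles of width $l'\in\{l/2,l,2l\}$. Each new gate applies a fixed function to the local averages at one vertex and is flipped with probability $p$. Each vertex is used at most $\lceil l'/l\rceil$ times per new bundle. Call a new bundle *faulty* if more than $l'/20$ of its gates are flipped. This has probability at most $2^{l'}p^{l'/20}=\tau^{l'}$.

Suppose that the function returns $t$ whenever its arguments are within $1/10$ of the bundle means. Then each nonfaulty new bundle encodes $t$, because $4/100+1/20<1/10$. In particular, stages can copy, widen and narrow encoded signs, and can apply any two-input Boolean operation to them. Every bundle will feed at most one stage, so $\Delta=4\Delta_0$ suffices.

*Step 2: reading.* Widen a single sign to width $W$ by repeated doubling. This fails with probability at most $\tau^2+\tau^4+\dots\le\tau$. Then perform $W$ rounds. In each round, widen a fresh fair coin to width $W$ and replace the current bundle using the function

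$$\mathrm{sgn}\left(z+\tfrac12\,\mathrm{sgn}\,z'\right),$$

where $z$ and $z'$ are the local averages of the current bundle and the coin bundle.

Suppose that no replacement is faulty. If the current bundle encodes $t$, so does the next. The next bundle also encodes $t$ if $t$ is the sign of the current mean and the coin bundle encodes $t$. This last event has conditional probability at least $(1-\tau)/2\ge1/3$ in every round. Hence the final bundle encodes some sign, except with probability at most

$$\eta=(2/3)^W+W\tau^W.$$

Define the *read sign* as the sign of the final mean. It differs from the input with probability at most $\tau+W\tau^W\le2\tau$. Let $R$ be its $2\times2$ transition matrix. By reading a coin with bias in $[\tau,1-\tau]$, we obtain a read sign with any bias in $[3\tau,1-3\tau]$. The two biases are related affinely.

*Step 3: writing.* Make $3^{3M}$ copies of an encoded sign and narrow each to width one. Combine the results by a ternary tree of majority gates of depth $3M$, each with flip probability $p$.

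Condition on the wide copies, and suppose they all encode the sign. The narrowed signs are then independent, and each is wrong with probability at most $2\tau$. A majority gate transforms independent error probabilities by

$$(e_1,e_2,e_3)\mapsto p+(1-2p)(e_1e_2+e_1e_3+e_2e_3-2e_1e_2e_3).$$

This map sends $[0,2\tau]^3$ into $[0,2\tau]$ and is $12\tau$-Lipschitz in the maximum norm. Let $e_*\in[0,2\tau]$ be its fixed point on the diagonal. The error probability of the output is within $(12\tau)^{3M}\le\alpha^{3M}$ of $e_*$.

*Step 4: approximate simulation.* Let $\pi$ be a stochastic matrix whose conditional probabilities $\pi(y_j\mid x,y_{<j})$ all lie in $[3\tau,1-3\tau]$. Read the $w$ inputs. For each of the fewer than $2^M$ arguments $(x,y_{<j})$, read a coin so that the read sign has the corresponding conditional law. Select $y_1,\dots,y_{w'}$ successively among these signs, using multiplexer trees with $O(2^M)$ stages in total. Finally write each $y_j$.

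The circuit has $O(M27^MW^2)$ gates, and its transition matrix $K(\pi)$ is continuous in $\pi$. The read signs are independent, and the written signs are independent given the wide copies. Let $\|\cdot\|$ denote the largest $\ell_1$ norm of a row. A union bound gives

$$\|K(\pi)-R^{\otimes w}\pi T_{e_*}^{\otimes w'}\|\le2\left(2^{M+1}\eta+CM27^M\tau^W+M\alpha^{3M}\right).$$

Since $2M\alpha^{3M}\le\frac16(\alpha/4)^M$, a choice of $W=O_\alpha(M)$ makes the right side at most $\frac13(\alpha/4)^M$. The number of gates is then at most $C_\alpha30^M$.

*Step 5: exact correction.* Put

$$\pi_0=(R^{-1}T_\alpha)^{\otimes w}\,Q\,(T_\alpha T_{e_*}^{-1})^{\otimes w'}.$$

The matrix $R^{-1}T_\alpha$ is stochastic, because the off-diagonal entries of $R$ are at most $\alpha$. Also $T_\alpha T_{e_*}^{-1}=T_{\alpha'}$ with $\alpha'=(\alpha-e_*)/(1-2e_*)\in[\alpha/2,\alpha]$. So $\pi_0$ is stochastic, its conditional probabilities are at least $\alpha/2$, and its entries are at least $(\alpha/2)^M$.

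Let $\mathcal K$ be the compact convex set of matrices with unit row sums and $\|\pi-\pi_0\|\le\frac13(\alpha/2)^M$. Their entries lie between $2/3$ and $4/3$ times those of $\pi_0$. Their conditional probabilities are therefore at least $\alpha/4>3\tau$, and Step 4 applies. Define

$$F(\pi)=\pi_0+(R^{-1})^{\otimes w}\left[R^{\otimes w}\pi T_{e_*}^{\otimes w'}-K(\pi)\right](T_{e_*}^{-1})^{\otimes w'}.$$

The matrices $R^{-1}$ and $T_{e_*}^{-1}$ have unit row sums and norm at most $2$. By Step 4, $F$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point, and at that point $K(\pi)=R^{\otimes w}\pi_0T_{e_*}^{\otimes w'}=T_\alpha^{\otimes w}QT_\alpha^{\otimes w'}$. □

We apply the lemma along the complete 4-ary tree of height $k\ge1$, which has $N=4^k$ leaves. In a *cascade*, the root receives a random sign with an arbitrary law. A vertex at height $h\ge1$ with sign $s$ draws a pattern $z\in\{\pm1\}^4$ from a law $\nu_h$. Its $i$th child receives $sz_i$, flipped with probability $e_{h-1}$. All draws and flips are independent.

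**Lemma 3.2** (Cascades in Linear Size). *There are absolute constants $p,\Delta$ and a fixed sequence $e_h\le100^{-(h+1)}$ such that the leaf signs of every cascade are, in law, the outputs of a $(p,\Delta)$-circuit without inputs. The circuit has one subcircuit of $O(2^h)$ gates for each tree vertex at height $h\ge1$, and hence $O(N)$ gates.*

**Proof**

Take $\alpha=100^{-100}/8$ and $w_h=2\lfloor h/50\rfloor+1$. At height $h$, apply Lemma 3.1 to the following kernel: take the majority $s$ of $w_h$ inputs, draw $z$ from $\nu_h$, and send $w_{h-1}$ copies of $sz_i$ to child $i$. At the root the inputs are fair coins, and the kernel ignores them and draws $s$ itself. Since $w_h+4w_{h-1}\le h/5+5$ and $30^{1/5}<2$, the size bounds follow.

Between consecutive kernels, each copy is flipped independently with probability $2\alpha(1-\alpha)$. The majority at height $h\ge1$ is therefore wrong with a fixed probability

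$$e_h\le(8\alpha)^{w_h/2}=100^{-50w_h}\le100^{-(h+1)}.$$

At the leaves, $e_0=\alpha$. □

From now on $p$, $\beta$ and the $e_h$ have these values; in particular $\beta\ge2$. Put $\rho_h=\prod_{0\le j<h}(1-2e_j)\ge0.97$. The *copying cascade* $\sigma$ always uses the pattern $(1,1,1,1)$. If the last common ancestor of distinct leaves $u,v$ has height $h$, then $\mathbb E\sigma_u\sigma_v=\rho_h^2$.

**Lemma 3.3** (Copying Cascade). *Let the root be fair, and put $Y=N^{-1/2}(\sum_v\sigma_v-\rho_kN)$. Then*

$$\mathrm{var}\sum_v\sigma_v\ge0.9N^2,\qquad \mathbb Ee^{tY}\le e^{t^2}\ \ (t\ge0),\qquad \mathbb P(|Y|\le2)\ge\tfrac14 .$$

**Proof**

The first bound follows from $\rho_h^2\ge0.9$. Let $L_h(t)$ be the moment generating function of the leaf sum below a vertex of height $h$ with sign $+1$. Then $L_0(t)=e^t$ and

$$L_{h+1}(t)=\left[(1-e_h)L_h(t)+e_hL_h(-t)\right]^4 .$$

Fix $t\ge0$. By induction, $L_h(-t)\le L_h(t)$. Put $x=4^ht$ and $y=\log(L_h(-t)/L_h(t))\in[-2x,0]$. Hoeffding's lemma and Jensen's inequality give $y\le-2\rho_hx+x^2/2$. Hence $e^y-1\le y+y^2/2\le-2\rho_hx+3x^2$, and

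$$4^{-(h+1)}\log L_{h+1}(t)\le4^{-h}\log L_h(t)-2e_h\rho_ht+3e_h4^ht^2 .$$

Since $\rho_{h+1}=\rho_h-2e_h\rho_h$ and $3\sum_he_h4^h\le1$, we obtain $\log L_k(\pm t)\le N(\rho_kt+t^2)$. This proves the second bound, even conditionally on the root. Given a positive root, $Y$ has mean zero, so letting $t\downarrow0$ shows that its variance is at most $2$. Chebyshev's inequality gives the third bound. □

**Lemma 3.4** (Cancelling Cascade). *Let $\eta_1,\dots,\eta_k\ge0$ satisfy $\sum_h4^h\eta_h\le1/10$. There is a cascade $\zeta$ with a fair root such that $\mathrm{cov}(\zeta_u,\zeta_v)=-\eta_h\rho_h^2$ whenever the last common ancestor of $u,v$ has height $h\ge1$. Its patterns satisfy $0\le\mathbb Ez_i\le1/2$.*

**Proof**

At height $h$, draw a uniform pattern with exactly two minus signs with probability $3\gamma_h$, and one with exactly one minus sign otherwise. Then $\mathbb Ez_i=\mu_h=(1-3\gamma_h)/2$ and $\mathbb Ez_iz_j=-\gamma_h$ for $i\ne j$. Thus

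$$\mathrm{cov}(\zeta_u,\zeta_v)=-\gamma_h\rho_h^2\prod_{1\le j<h}\mu_j^2 .$$

Define $\gamma_h=\eta_h/\prod_{1\le j<h}\mu_j^2$ recursively. If $\gamma_j\le4^j\eta_j/2$ for all $j<h$, then $\prod_{j<h}(1-3\gamma_j)^2\ge1-6/20\ge1/2$. It follows that $\gamma_h\le4^h\eta_h/2\le1/20$. By induction, all the probabilities are valid. □

## 4 PAC Analysis of MLE

We first work under the assumptions of HZ and then turn to independence.

### 4.1 Convergence Rates of Gradients

Lemma 4.1 of HZ bounds $\mathbb P(\|\nabla\ell^{(n)}(\theta^*)\|_2>t)$ by $O(1/(nt^2))$. This order is attained for $t$ ranging from order $n^{-1/2}$ to a constant.

**Theorem 4.1** (Gradient Lower Bound). *There are fixed $m,d,C_{min},C$ and $\theta^*\in\mathbb R^2$ with the following property. For every $N=4^k$ and $b\in[N^{-1/2},1]$, some network with binary labels and $N\le n\le CN$ satisfies Assumptions 2.1–2.3 with $\lambda^*=1$, and*

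$$\mathbb P\left(\|\nabla\ell^{(n)}(\theta^*)\|_2>b/C\right)\ge\frac1{300\,nb^2}.$$

**Proof**

Let $\sigma$ be a copying cascade whose root is negative with probability $\omega=1/(100Nb^2)$. Then $b^2\mathrm{cov}(\sigma_u,\sigma_v)=\eta_h\rho_h^2$, where

$$0\le\eta_h=b^2\left(1-(1-2\omega)^2\rho_k^2/\rho_h^2\right)\le4b^2\Big(\omega+\sum_{j\ge h}e_j\Big).$$

Therefore $\sum_h4^h\eta_h\le16/300+1/500<1/10$. Let $\zeta$ be an independent cascade from Lemma 3.4, and realize both cascades by Lemma 3.2.

Give each gate a clique with feature $(0,\chi_g)$, and each leaf a clique with feature $(\frac12(\zeta_v+b\sigma_v),0)$. Add $N$ isolated cliques with feature $(y,0)$ and $N$ with feature $(0,y)$. At $\theta^*=(0,\beta)$, each coordinate is uncorrelated between distinct cliques. The isolated cliques supply the curvature.

We have $\mathbb ES_1=\frac12b(1-2\omega)\rho_kN\ge0.47bN$. Given a negative root of $\sigma$, Markov's inequality applied to $N+\sum_v\sigma_v$ shows that $\sum_v\sigma_v\le0$ with probability at least $0.97$. The rest of $S_1$ is symmetric and independent of $\sigma$. Hence $S_1\le0$ with probability at least $\omega/3$, and on this event the gradient has norm at least $0.47bN/n$. □

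### 4.2 Inconsistency of MLE

The following is our main result.

**Theorem 4.2** (MLE Inconsistency). *There are a fixed template with binary labels and real attributes, fixed constants $m,d,C_{min},\delta_0>0$, a fixed $\theta^*\in\mathbb R^3$, and networks with $n\to\infty$, such that the following hold.*

*(a) Assumptions 2.1–2.3 hold at $\theta^*$ with $\lambda^*=1$. Moreover, $\sum_{c,c'}\sum_{i,j}|\mathrm{cov}(\phi_{c,i},\phi_{c',j})|=O(n)$.*

*(b) With probability at least $\delta_0$, the likelihood at $\theta^*+(2,-2,0)$ exceeds the likelihood at every point within distance $1$ of $\theta^*$. In particular, MLE is inconsistent.*

*(c) If an estimator converges in probability to $\theta^*$ under $p_{\theta^*}$, then it also converges to $\theta^*$ under $p_{\theta^*+(t,-t,0)}$, for every fixed $t\in\mathbb R$.*

**Proof**

Let $a=N^{-1/2}/10$. Let $\sigma$ be the copying cascade with a fair root, and let $\zeta$ be an independent cascade from Lemma 3.4 with all $\eta_h=a^2$. This is allowed because $\sum_h4^ha^2\le4/300$. Realize both cascades by Lemma 3.2, put $\theta^*=(0,0,\beta)$, and use the cliques of Table 1. The constant $J$ is chosen below, so $n=\Theta(N)$.

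Table 1: Cliques of the counterexample

| Cliques | Feature vector |
|---|---|
| one for each gate $g$ | $(0,\ 0,\ \chi_g)$ |
| one for each leaf $v$ | $\frac12(\zeta_v+a\sigma_v,\ \zeta_v-a\sigma_v,\ 0)$ |
| $N$ isolated | $\frac12(y,\ y,\ 0)$ |
| $N$ isolated | $(0,\ 0,\ y)$ |
| $J$ isolated | $\frac12(y,\ -y,\ 0)$ |

Write $\theta=\theta^*+(\xi_1+t,\ \xi_1-t,\ \xi_2)$. Then

$$\langle\theta-\theta^*,S\rangle=t(U+U')+\langle\xi,V+V'\rangle .$$

Here $U=a\sum_v\sigma_v$ and $V=(\sum_v\zeta_v,\sum_g\chi_g)$. The vector $V'$ holds the label sums of the two groups of $N$ isolated cliques, and $U'$ is the label sum of the last group. The $\zeta_v$ are negatively correlated and the $\chi_g$ are independent, so $\mathbb E\|V-\mathbb EV\|^2\le C_1N$ for a constant $C_1$.

*(a)* The third coordinates of distinct cliques are independent. For either of the first two coordinates, the covariance between distinct leaf cliques is

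$$\tfrac14\left[\mathrm{cov}(\zeta_u,\zeta_v)+a^2\mathrm{cov}(\sigma_u,\sigma_v)\right]=0.$$

Isolated cliques are independent of everything else. This proves Assumption 2.2.

Lemma 3.3 gives $\mathrm{var}\,U\ge N/200$. Using $\mathrm{var}(X+X')\ge\frac12\mathrm{var}X-\mathrm{var}X'$ and the independence of $V'$, we get

$$\mathrm{var}\langle\theta-\theta^*,S\rangle\ge N\max\{0,\ t^2/400-C_1\|\xi\|^2\}+\frac{N\|\xi\|^2}{\cosh^2\beta}\gtrsim N(t^2+\|\xi\|^2).$$

This proves Assumption 2.3.

It remains to sum the cross-covariances. Those within a clique contribute $O(n)$. Those between the first and second coordinates of distinct leaves are at most $a^2$ each and contribute $O(N)$. The value at a leaf $v$ is independent of $\chi_g$ unless $g$ lies in the subcircuit of an ancestor of $v$. Let that ancestor have height $h$. The conditional mean of $\zeta_v$, or of $a\sigma_v$, given the inputs and gates of the corresponding subcircuit is at most $2^{1-h}$ in absolute value. By Bessel's inequality and Cauchy–Schwarz, its absolute covariances with the $O(2^h)$ independent variables $\chi_g$ of that subcircuit sum to $O(2^{-h/2})$. Summing over $h$ and $v$ gives $O(N)$.

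*(b)* Split $\log(p_\theta/p_{\theta^*})=\Lambda_1+\Lambda_2+\Lambda_3$ into the contributions of the circuits, the $2N$ isolated cliques, and the $J$ isolated cliques. Since $U$ differs from $Y/10$ by a constant,

$$\Lambda_1=X-\log\mathbb Ee^X,\qquad X=tY/10+\langle\xi,V-\mathbb EV\rangle .$$

Consider the independent events

$$\mathcal B_1=\{|Y|\le2,\ \|V-\mathbb EV\|^2\le20C_1N\},\quad \mathcal B_2=\{\|V'-\mathbb EV'\|^2\le4N\},\quad \mathcal B_3=\{U'=J\}.$$

Their probabilities are at least $1/5$, $1/2$ and $2^{-J}$. Assume that all three occur.

Restricting the expectation in $\Lambda_1$ to $\mathcal B_1$ gives

$$\Lambda_1\le\log5+2|t|/5+2\|\xi\|\sqrt{20C_1N}.$$

The function $\log\cosh$ is strongly convex on bounded intervals, so for $\|\xi\|\le1$,

$$\Lambda_2\le2\sqrt N\|\xi\|-N\|\xi\|^2/C .$$

Maximizing over $\sqrt N\|\xi\|$ shows that $\Lambda_1+\Lambda_2\le C_2$ on the set $\{|t|\le1,\|\xi\|\le1\}$, where $C_2$ depends on neither $N$ nor $J$. This set contains the unit ball around $\theta^*$.

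At $(t,\xi)=(2,0)$, Lemma 3.3 gives $\Lambda_1\ge-2/5-1/25>-1$, and $\Lambda_2=0$. Finally $\Lambda_3=Jf(t)$, where $f(t)=t-\log\cosh t$ is strictly increasing. Choose $J$ with $J(f(2)-f(1))>C_2+1$. Then (b) holds with $\delta_0=2^{-J}/10$.

*(c)* The laws of $U$ and $U'$ are symmetric, so we may take $t\ge0$. At $\xi=0$, Lemma 3.3 bounds the second moment of the likelihood ratio:

$$\mathbb E\left(\frac{p_\theta}{p_{\theta^*}}\right)^2=\frac{\mathbb Ee^{tY/5}}{(\mathbb Ee^{tY/10})^2}\left(\frac{\cosh2t}{\cosh^2t}\right)^J\le16\cdot2^Je^{t^2/25+2t/5}.$$

The bound does not depend on $N$. By Cauchy–Schwarz, events whose probabilities tend to zero under $p_{\theta^*}$ also have probabilities tending to zero under $p_\theta$. □

The step that fails in HZ is their inequality (8), which discards the third-order Taylor term. That term is a multiple of a third cumulant and can have either sign.

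### 4.3 Sample Complexity Bounds

We now replace zero correlation by independence. Abbreviate $\kappa=C_{min}$ and put

$$\Phi=\frac1\kappa\min\left\{\frac D{\varepsilon^2},\ D^2+\frac1{\varepsilon^2}\right\}.$$

In Lemma 4.1 and Theorem 4.3 we assume $\|\theta^*\|_2\le B$, dependency size at most $D$, and $\kappa,\varepsilon\in(0,1]$. The constants in these two statements depend only on $q,m,d,r$ and $B$.

For a unit vector $u$, let $\Psi_u(t)=\log\mathbb Ee^{t\langle u,S-\mathbb ES\rangle}$. The Hellinger affinity of $p_{\theta^*}$ and $p_{\theta^*+tu}$ is $e^{-H_u(t)}$, where

$$H_u(t)=\tfrac12\Psi_u(t)-\Psi_u(t/2)=\frac12\int_0^t\min\{s,t-s\}\,\Psi_u''(s)\,ds.\tag{1}$$

The function $H_u$ is nondecreasing for $t\ge0$.

**Lemma 4.1.** *Suppose Assumptions 2.1, 2.3 and 2.4 hold. Then $H_u(\varepsilon/2)\gtrsim n\kappa\varepsilon^2/D$ for every unit vector $u$. If Assumption 2.5 also holds, then $H_u(\varepsilon/2)\gtrsim n/(\Phi\log^4(2D))$.*

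**Proof**

Let $X=\langle u,S\rangle$ and $v_*=\mathrm{var}X\ge n\kappa$. The subscript $0$ refers to independent uniform labels. Take the Hoeffding decomposition $X=\mathbb E_0X+\sum_AX_A$ under that law. Every set $A$ that occurs lies in at least one clique and in boundedly many. Assign each $A$ to one clique containing it, and let $g_c$ be the sum of the terms assigned to $c$. Put $a_c=\|g_c-\mathbb Eg_c\|_\infty$. Orthogonality and the equivalence of norms on functions of $m$ labels give

$$a_c\lesssim1,\qquad \Gamma:=\sum_ca_c^2\lesssim\mathrm{var}_0X .$$

We next use a standard conditioning argument (Besag, 1974; Dagan et al., 2021). Let $\|\theta\|_2\le B+1$. Every label value has conditional probability bounded below given the other labels. Hence every configuration of a node and its neighbors has probability bounded below. Color $G$ properly with $d+1$ colors. Given the labels outside a color class $\mathcal I$, the labels inside it are independent and $X$ is additive in them. Therefore

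$$\mathrm{var}_\theta X\ge\sum_{v\in\mathcal I}\mathbb E_\theta\,\mathrm{var}_\theta(X\mid y_{-v})\gtrsim\sum_{v\in\mathcal I}\mathbb E_0\,\mathrm{var}_0(X\mid y_{-v}).$$

Averaging over the classes and applying the Efron–Stein inequality gives $\mathrm{var}_\theta X\gtrsim\mathrm{var}_0X\gtrsim\Gamma$. In particular $\Gamma\lesssim v_*$. Assumption 2.4 gives

$$v_*\le\sum_{c\sim c'}a_ca_{c'}\le D\Gamma .$$

Thus $\Psi_u''\gtrsim v_*/D$ on $[0,1]$, and the first claim follows from (1).

For the second claim we use the following inequality of Féray et al. (2016, Chapter 9). The joint cumulant of $j$ bounded variables with a dependency graph is, in absolute value, at most $2^{j-1}$ times the number of spanning trees of that graph times the product of their supremum norms.

Apply it to the variables $g_c-\mathbb Eg_c$ and the relation $\sim$. For each of the $j^{j-2}$ labeled trees, summing over the endpoints of one edge gives at most $D\Gamma$, and each further vertex gives a factor at most $CD$. The $j$th cumulant of $X$, for $j\ge2$, is therefore at most $2^{j-1}j^{j-2}(CD)^{j-2}D\Gamma$ in absolute value. Hence the $j$th Taylor coefficient of $\Psi_u''$ at zero is at most $CD\Gamma(C_3D)^j$ in absolute value, for some constant $C_3$. Since $\Psi_u$ is real analytic, it follows that

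$$\Psi_u''(s)\lesssim D\Gamma\lesssim Dn\qquad\text{for }|s|\le1/(2C_3D).\tag{2}$$

Let $t=\min\{\varepsilon/2,1/(2C_3D)\}$, and let $P$ be the Taylor polynomial of $\Psi_u''$ of degree $l$. Then $P(0)=v_*$, and $|\Psi_u''-P|\le CDv_*2^{-l}$ on $[0,t]$. Markov's polynomial inequality gives $\sup|P'|\le(2l^2/t)\sup|P|$ on this interval. So $|P|\ge v_*/2$ on a subinterval of length $t/(4l^2)$. Since $\Psi_u''\ge0$, equation (1) yields

$$2H_u(t)\ge v_*t^2\left(\frac1{128\,l^4}-CD2^{-l}\right).$$

Taking $l$ to be a large multiple of $\log(2D)$ gives $H_u(\varepsilon/2)\gtrsim n\kappa\min\{\varepsilon^2,D^{-2}\}/\log^4(2D)$. Together with the first claim, this proves the second. □

**Theorem 4.3** (MLE Sample Complexity). *Suppose Assumptions 2.1 and 2.3 hold, and let $0<\delta<1/2$. With probability at least $1-\delta$, the MLE exists and has $L_2$ error at most $\varepsilon$ in each of the following cases.*

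*(a) Assumption 2.4 holds and $n\ge C\dfrac{D}{\kappa\varepsilon^2}\log\dfrac n\delta$.*

*(b) Assumption 2.5 holds and $n\ge C\,\Phi\log^4(2D)\log\dfrac D{\kappa\delta}$.*

**Proof**

We pass from affinities to the MLE in the manner of Ibragimov and Has'minskii (1981). Let $I$ be the relevant lower bound from Lemma 4.1. For large $C$ we have $I\ge1$. The function $\Lambda(h)=\log(p_{\theta^*+h}/p_{\theta^*})$ is concave and vanishes at zero. It satisfies $\mathbb Ee^{\Lambda(h)/2}\le e^{-I}$ whenever $\|h\|_2\ge\varepsilon/2$. By concavity, it suffices to show that $\Lambda<0$ on the sphere of radius $\varepsilon$.

For $b\le\varepsilon$, let $\Pi$ be the $\ell_1$ ball of radius $b$. Let $\mathcal E$ be the event that $\Lambda\ge-I$ at its $2r$ vertices, and hence on all of $\Pi$. Suppose that $\mathcal E$ occurs and that $\Lambda(h_0)\ge0$ for some $h_0$ of norm $\varepsilon$. Then $\Lambda\ge-I/4$ on $\frac34h_0+\frac14\Pi$, which lies in the shell $\varepsilon/2\le\|h\|_2\le\varepsilon$. Apply Markov's inequality to the integral of $e^{\Lambda/2}$ over this shell. The failure probability is at most

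$$\mathbb P(\mathcal E^c)+C(\varepsilon/b)^re^{-7I/8}.$$

In case (a), take $b=\varepsilon/(2n)$. Then $|\Lambda|\le1$ at the vertices, so $\mathcal E$ always occurs.

In case (b), $I\gtrsim n\kappa\varepsilon^2/D^2$. Take $b$ to be a small multiple of $\varepsilon\sqrt\kappa/D^2$. By (2), each vertex $bu$ satisfies

$$\mathbb P(\Lambda(bu)<-I)\le e^{-I}\,\mathbb Ee^{-\Lambda(bu)}=e^{-I+\Psi_u(b)+\Psi_u(-b)}\le e^{-I/2}.$$

In both cases the stated sample size makes the failure probability at most $\delta$. □

**Theorem 4.4** (Minimax Lower Bound). *There are absolute constants $m,d,B,C$ such that the following holds for $q=r=2$. Let $D\ge1$, $\varepsilon\in(0,1]$ and $\kappa,\delta\in(0,1/C]$. There are a network with*

$$n\ge\Phi\log(1/\delta)/C$$

*and two parameters of norm at most $B$ with the following properties. Assumptions 2.1, 2.3 and 2.5 hold at both parameters, with $C_{min}=\kappa$, dependency size at most $D$ and $\lambda^*\le C\log(2D)$. Every estimator has error greater than $\varepsilon$ with probability greater than $\delta$ under one of them.*

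**Proof**

Take $\theta^\pm=(\pm2\varepsilon,\beta)$. If the two laws have Hellinger affinity $\mathcal A$, Le Cam's bound shows that one of the two error probabilities is at least $\mathcal A^2/4$ (Tsybakov, 2009, Chapter 2). It therefore suffices to have $\mathcal A\ge\delta^{1/4}$. Since $\kappa\Phi\le\varepsilon^{-2}+\min\{D^2,D/\varepsilon^2\}$, we treat the two terms separately and keep the larger network.

For the first term, use $j$ isolated cliques with feature $(2\sqrt\kappa\,y,0)$ and $j$ with feature $(0,y)$. For small $\kappa$ the curvature is at least $\kappa$ at both parameters. The affinity is $\cosh(4\varepsilon\sqrt\kappa)^{-j}\ge e^{-8j\kappa\varepsilon^2}$, so we may take $j=\lfloor\log(1/\delta)/(32\kappa\varepsilon^2)\rfloor$. This also settles the case in which $D$ is below an absolute constant.

For the second term, put $b=\min\{1,1/(\varepsilon\sqrt N)\}$. A *block of type* $s\in\{\pm1\}$ is the circuit of a copying cascade with a fair root. Each gate has a clique with feature $(0,\chi_g)$, and each leaf has a clique with feature

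$$b\sigma_v\,(1,\ -2s\varepsilon/\beta).$$

We also join the gates along a balanced binary tree by cliques with zero features. A block then has diameter $O(\log N)$ and at most $C_0N$ cliques, for an absolute constant $C_0$. Choose the largest $N=4^k$ with $C_0N\le D$.

The network consists of $j=\lfloor\log(1/\delta)/112\rfloor$ blocks of each type and $n'$ isolated cliques with feature $(0,y)$. Let $\lambda^*$ be the largest diameter of a component. Then Assumption 2.5 holds at every parameter, with dependency size at most $D$.

Under $\theta^s$, a block of type $s$ has the law of the circuit. Under $\theta^{-s}$, this law is tilted by $\exp(-4s\varepsilon b\sum_v\sigma_v)$. Put $t=4\varepsilon b\sqrt N\le4$. By symmetry and Lemma 3.3, the affinity of one block is

$$\frac{\mathbb Ee^{tY/2}}{(\mathbb Ee^{tY})^{1/2}}\ge\tfrac14e^{-t-t^2/2}\ge e^{-14}.$$

The isolated cliques have the same law under both parameters. Hence $\mathcal A\ge e^{-28j}\ge\delta^{1/4}$.

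It remains to check the curvature. Put $n'=\lfloor jb^2N^2/(C_4\kappa)\rfloor$, with $C_4$ chosen below. Since $b^2N^2\ge N$, for small enough $\kappa$ we have $n'\ge2jC_0N$, and so $n\le2n'$. Let $u$ be a unit vector and put $u_1'=u_1-2s\varepsilon u_2/\beta$, so that $u_1'^2+u_2^2\ge1/3$. Counting only the blocks of type $s$ and the isolated cliques,

$$\mathrm{var}_{\theta^s}\langle u,S\rangle\ge j\max\{0,\ 0.45b^2N^2u_1'^2-C_0Nu_2^2\}+\frac{n'u_2^2}{\cosh^2\beta}\gtrsim n'\left(C_4\kappa u_1'^2+u_2^2\right).$$

The hidden constant does not depend on $C_4$. Choose $C_4$ large and then require $\kappa$ to be small. The variance is then at least $2n'\kappa\ge n\kappa$. Finally, $n\ge n'\gtrsim\min\{D^2,D/\varepsilon^2\}\log(1/\delta)/\kappa$. □

### 4.4 Discussions on Sample Complexity Bounds

Under joint independence, Theorems 4.3 and 4.4 give three regimes. Table 2 lists them, omitting logarithmic factors in $D$ and $1/\kappa$.

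Table 2: Worst-case sample complexity, divided by $\log(1/\delta)/C_{min}$

| Accuracy | Number of cliques |
|---|---|
| $D^{-1/2}\le\varepsilon\le1$ | $D/\varepsilon^2$ |
| $D^{-1}\le\varepsilon\le D^{-1/2}$ | $D^2$ |
| $\varepsilon\le D^{-1}$ | $1/\varepsilon^2$ |

At coarse accuracy, every estimator needs the product $D/\varepsilon^2$ that appears in HZ. The lower bound has $\lambda^*=O(\log 2D)$, so exponential growth in $\lambda^*$ is also necessary. Once $nC_{min}$ passes $D^2$, up to logarithms, the worst-case error falls from about $D^{-1/2}$ to about $D^{-1}$. Beyond that point the network is nearly as informative as independent samples with the same Fisher information. In all three regimes, the factors $C_{min}^{-2}$ and $1/\delta$ improve to $C_{min}^{-1}$ and $\log(1/\delta)$.

## 5 Concluding Remarks

Finite distance dependence controls the gradient of the likelihood at exactly the Chebyshev rate. Together with curvature at the true parameter, it does not make MLE consistent. Pairwise independence of distant cliques restores consistency, and under joint independence the sample complexity is determined up to logarithmic factors.

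Three questions remain open. First, Assumption 2.2 constrains each coordinate separately. The cross-covariances in our example have total size $O(n)$ but do not vanish, and we have not settled the case in which they all vanish between distant cliques. Second, our example uses real attributes that vary with $n$, so it does not cover templates with finitely many attribute values. Third, we do not know whether the logarithmic factors in Theorem 4.3 are needed.
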